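# A Sharp Multiplier Rule for Non-Convex Derived Sets at Essentially Calm Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** W. W. Breckner proved a multiplier rule for weak multiobjective problems with an $m$-dimensional image space, given a convex cone of variations any $m+1$ of which can be superposed. We extend it to arbitrary sets of variations and find, in terms of four invariants, the exact worst-case number of variations that must be superposable. The image space may be any normed space. For infinitely many equations we assume finite codimension of the linearized problem, a uniform remainder estimate, and a property of the solution called essential calmness. These three assumptions are automatic in Breckner's setting, and none can be omitted in general. When the equations take values in a Banach space, essential calmness can be replaced by stability under weakly null sequences of perturbations if and only if that space contains no copy of $\ell^1$.

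Keywords: *Multiobjective optimization, multiplier rule, derived set, Steinitz' theorem, calmness*

AMS subject classification: 90C29, 49K27, 52A35, 46B20

## 1. Introduction

The subject of this paper is the problem

(WMOP) Maximize $f_1(x)$ weakly with respect to $K_1$, subject to $x\in X$, $f_2(x)\in K_2$, $f_3(x)\in K_3$.

Here $X$ lies in a topological space, and $f=(f_1,f_2,f_3)$ maps $X$ into $Y=Y_1\times Y_2\times Y_3$. The sets $K_i\subseteq Y_i$ are convex cones, and the first two have interior points. Equations therefore belong to the third constraint. We write $K=K_1\times K_2\times K_3$.

Hestenes [6] obtained multiplier rules from sets $D\subseteq Y$ of first-order variations of $f$, finitely many of which can always be superposed. Nieuwenhuis [10] admitted cone constraints, and Breckner [3] admitted vector objectives and one-sided remainders. In [3] a tuple of superposable variations is called a $K$-gradient.

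Theorem 4.1 of [3] reads as follows. Let $Y=R^m$, let $x_0$ be a local solution, and let $D$ be a convex cone all of whose $(m+1)$-tuples are $K$-gradients at $x_0$. Then some non-zero $\lambda\in K^*$ satisfies

$$\langle d,\lambda\rangle\le 0\quad\text{for all } d\in D,\qquad \langle f_2(x_0),\lambda_2\rangle=0. \tag{1.1}$$

Non-convex sets with this property are defined in [3] under the name of $K$-derived sets, but the theorem does not cover them.

We improve this result in three respects.

Firstly, convexity is removed and the length of the tuples is made optimal. For $Y=R^m$ we obtain (1.1), together with $\langle f_3(x_0),\lambda_3\rangle=0$, from tuples of length

$$n=\min\{c+\gamma,\ p+\kappa\}. \tag{1.2}$$

Here $c$ is the codimension of $K$, and $p\le m$ is the dimension of the cone described by the sign and orthogonality conditions. Further, $\gamma$ is the Carathéodory number of $D$, and $\kappa\le c$ is an invariant defined in Section 2. One has $\kappa\le1$ if $D$ is convex, if it is an analytic image of a connected open set, or if it cannot be covered by finitely many hyperplanes. Breckner's theorem thus holds, with its original length $m+1$, for all these $K$-derived sets. It fails for some others. For all cones and all admissible bounds on $\gamma$ and $\kappa$, the number (1.2) cannot be lowered.

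Secondly, all three spaces may be arbitrary normed spaces, and $K_3$ may have infinite codimension and no relative interior. We then need a set $B$ of variations with a uniform remainder estimate which, together with $K$, has finite codimension. We also need the solution to be *essentially calm*, that is, calm along suitable subspaces of finite codimension. This holds for every local solution if $\dim Y_3<\infty$. It also holds for calm solutions, and under the compactness and semicontinuity assumptions of the Weierstrass existence theorem. Variations are required at the single point $x_0$, and $X$ needs no linear or metric structure.

Thirdly, we determine the Banach spaces $Y_3$ in which essential calmness can be exchanged for a simpler condition, the other assumptions being kept. Local optimality alone is enough exactly when $\dim Y_3<\infty$. Stability under weakly null sequences of perturbations is enough exactly when $Y_3$ contains no isomorphic copy of $\ell^1$.

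The closest earlier work falls into two groups. Rules based on Brouwer's theorem, such as [3, 5, 6, 9, 10], use derivatives only at the solution and allow finitely many equations. Infinite-dimensional inequalities, and the use of $c+1$ variations from a convex set, occur in substance already in Neustadt [9]. The standard rules for infinitely many equations use information at all neighbouring points, through continuous differentiability [12, 16] or through variations available near the solution [1, 8].

Several ingredients are borrowed. Finite codimension is familiar from control theory [8], and calmness from Clarke [4]. The bound $p+c$ contained in (1.2) is a conic form of Steinitz' theorem [15]; many refinements of that theorem are in Reay [11]. Kalenda [7] showed that the absence of $\ell^1$ characterizes a weak approximate fixed point property, and our third result relies on the same Banach space theory. As far as we know, the rule at essentially calm solutions, the sharp length (1.2) and the $\ell^1$ characterization for multiplier rules are new.

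## 2. Notations and preliminaries

All linear spaces are real. Let $Y$ be a normed space with dual $Y^*$. For $M\subseteq Y$, the set of finite non-negative combinations of points of $M$ is denoted by $\mathcal K(M)$. We put

$$M^*=\{\lambda\in Y^*\mid \langle y,\lambda\rangle\ge0\text{ for all }y\in M\},\qquad M^-=-M^*,\qquad M^\perp=M^*\cap M^- .$$

The dimension of a cone is that of its linear span. The simplex $\{t\in R^l_+\mid t_1+\dots+t_l\le1\}$ is denoted by $T^l$.

A convex set $C\subseteq Y$ with $0\in C$ has *finite codimension* $c$ if its linear span $L$ is closed, $\dim Y/L=c<\infty$, and the interior $\operatorname{ri}C$ of $C$ relative to $L$ is non-empty. Such a set has two properties that we use repeatedly:

$$z\in\operatorname{ri}C,\quad \lambda\in C^-,\quad \langle z,\lambda\rangle=0\quad\Longrightarrow\quad\lambda\in L^\perp, \tag{2.1}$$

$$C'\supseteq C\text{ convex},\quad (C')^-=\{0\}\quad\Longrightarrow\quad 0\in\operatorname{int}C'. \tag{2.2}$$

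In (2.1) the functional $\lambda$ has a local maximum on $L$ at $z$, so it vanishes on $L$. In (2.2) no non-zero element of $L^\perp$ vanishes on $C'$, so $C'$ contains a basis $b^1,\dots,b^c$ of a complement of $L$. The subset $\frac12C+\frac12\operatorname{conv}\{0,b^1,\dots,b^c\}$ of $C'$ then has interior points. If $0$ were not interior to $C'$, the separation theorem would give a non-zero element of $(C')^-$.

With a non-empty set $D\subseteq Y$ we associate two numbers.

i) $\gamma(D)$ is the least positive integer $k$ such that each point of $\mathcal K(D)$ is a non-negative combination of at most $k$ points of $D$. If there is none, then $\gamma(D)=\infty$.

ii) $\kappa(D,C)$ is the least integer $k\ge0$ with the following property. Whenever $\Gamma\subseteq L^\perp$ is finite and $\Gamma\cap D^\perp=\emptyset$, there is a set $D_0\subseteq D$ of at most $k$ points with $\Gamma\cap D_0^\perp=\emptyset$.

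**Remark 2.1.** If $D$ is a union of $k$ convex sets, then $\gamma(D)\le k$. We always have $\kappa(D,C)\le c$, since at most $c$ points of $D$ span its image in $Y/L$. Moreover, $\kappa(D,C)\le1$ in each of the following cases:

(a) $D$ is convex;

(b) $D$ is the image of a connected open subset of some $R^l$ under a real-analytic map;

(c) $D$ is not covered by finitely many closed hyperplanes containing $L$.

Case (c) is immediate. In case (b), a finite product of non-zero analytic functions is non-zero. In case (a), choose for each member of $\Gamma$ a point of $D$ where it does not vanish, and take a generic convex combination of these points. The definition also shows that $\kappa(\cdot,C)$ is subadditive with respect to unions.

**Proposition 2.1.** *Let $C$ be a convex set of finite codimension $c$ with $0\in C$, and put $P=C^-$ and $p=\dim P\le\infty$. Let $D\subseteq Y$ be non-empty with $P\cap D^-=\{0\}$. Then $P\cap E^-=\{0\}$ for some finite set $E\subseteq D$ with*

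$$|E|\le\min\{c+\gamma(D),\ p+\kappa(D,C)\}.$$

**Proof.** Fix $z\in\operatorname{ri}C$. Since $L^\perp\subseteq P$, no non-zero element of $L^\perp$ vanishes on $D$. Hence $D$ contains a basis $b^1,\dots,b^c$ of a complement of $L$. By (2.2) the convex cone $\mathcal K(C)+\mathcal K(D)$ equals $Y$. Thus

$$z+b^1+\dots+b^c+a+a'=0\quad\text{for some }a\in\mathcal K(C),\ a'\in\mathcal K(D). \tag{2.3}$$

Let $E_0$ consist of the $b^j$ and of the points of $D$ in a shortest representation of $a'$. This set is finite, and $|E_0|\le c+\gamma(D)$.

Any $\lambda\in P\cap E_0^-$ is non-positive on each term of (2.3), so it vanishes on each term. By (2.1) it vanishes on $L$. As it also vanishes on all $b^j$, it is zero. This proves the first bound.

Now let $p<\infty$. For each $J\subseteq E_0$ the cone $L^\perp\cap J^-$ is polyhedral, so it is generated by a finite, possibly empty, set of non-zero vectors. Let $\Gamma$ be the union of these sets. Then $\Gamma\cap D^\perp=\emptyset$. Choose $D_0\subseteq D$ with $|D_0|\le\kappa(D,C)$ and $\Gamma\cap D_0^\perp=\emptyset$. A generic positive combination $w$ of the points of $D_0$ (with $w=0$ if $D_0=\emptyset$) satisfies

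$$\langle w,\nu\rangle\ne0\quad\text{for all }\nu\in\Gamma. \tag{2.4}$$

The convex set $H=\{\lambda\in P\mid\langle z+w,\lambda\rangle=-1\}$ is empty or has dimension at most $p-1$, and $H\cap E_0^-=\emptyset$. By Helly's theorem, $H\cap J^-=\emptyset$ for some $J\subseteq E_0$ with $|J|\le p$. By homogeneity,

$$\langle z+w,\lambda\rangle\ge0\quad\text{for all }\lambda\in P\cap J^-. \tag{2.5}$$

By (2.4) and (2.5), $w$ is positive on the chosen generators of $L^\perp\cap J^-$. It is therefore positive on every non-zero element of this cone.

Put $E=J\cup D_0$, and let $\lambda\in P\cap E^-$. Both $\langle z,\lambda\rangle$ and $\langle w,\lambda\rangle$ are non-positive, so both vanish by (2.5). The first equality gives $\lambda\in L^\perp\cap J^-$, and the second then gives $\lambda=0$. ∎

We also need two known facts about Banach spaces.

**Proposition 2.2.** *Let $Y$ be a Banach space.*

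(i) *If $Y$ contains no isomorphic copy of $\ell^1$, then every point in the weak closure of a bounded subset of $Y$ is the weak limit of a sequence from that subset.*

(ii) *If $Y$ contains such a copy, then there is a non-compact bounded linear operator $Q:Y\to L^2[0,1]$ that maps weakly null sequences to norm null sequences.*

For separable spaces, (i) comes from the work of Odell and Rosenthal and of Bourgain, Fremlin and Talagrand; see [2, 14]. The general case follows from Kaplansky's theorem that a point in the weak closure of a set lies in the weak closure of a countable subset.

Assertion (ii) is part of Odell's characterization of spaces without $\ell^1$; see [13]. To obtain $Q$, send the unit vectors of $\ell^1$ to the Rademacher functions and extend this operator to $Y$ by the injectivity of $L^\infty$. Then compose with the completely continuous inclusion $L^\infty\to L^2$.

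## 3. Essentially calm solutions and uniformly K-derived sets

Let $Y_1,Y_2,Y_3$ be normed spaces, and give their product $Y$ the maximum norm. Subscripts denote components in this product. Let $K_i\subseteq Y_i$ be convex cones containing $0$. We assume that $K_1$ and $K_2$ have interior points, and that $K_2$ and $K_3$ are closed.

Let $X$ be a subset of a topological space $\mathcal X$, and let $f:X\to Y$. We fix $x_0\in X$ with $f_2(x_0)\in K_2$ and $f_3(x_0)\in K_3$, and put

$$y^0=(0,f_2(x_0),f_3(x_0))\in K.$$

For a neighbourhood $V$ of $x_0$ and a vector $e\in\operatorname{int}K_1$, let $\Delta(V,e)$ be the set of all $v\in Y_3$ for which some $x\in X\cap V$ satisfies

$$f_1(x)-f_1(x_0)-e\in K_1,\qquad f_2(x)\in K_2,\qquad f_3(x)-v\in K_3. \tag{3.1}$$

These are the perturbations of the third constraint that permit the gain $e$. We call $x_0$

i) a *local solution* to (WMOP) if there are $V$ and $e$ such that $0\notin\Delta(V,se)$ for all $s>0$;

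ii) a *sequentially stable solution* if there are $V$ and $e$ such that no set $\Delta(V,se)$ with $s>0$ contains a weakly null sequence;

iii) an *essentially calm solution* if there are $V$ and $e$ such that, for each $s>0$, some closed subspace $Z\subseteq Y_3$ of finite codimension satisfies

$$\{v\in Z\mid\|v\|\le s\}\cap\Delta(V,se)=\emptyset. \tag{3.2}$$

Since $\operatorname{int}K_1=\bigcup_{s>0}(se+K_1)$, definition i) agrees with that of [3]. Both ii) and iii) imply i).

The choice $Z=Y_3$ in (3.2) is calmness with respect to the third constraint. For continuously differentiable problems in Banach spaces that satisfy Robinson's regularity condition, calmness is a well-known consequence of the error bound in [12]. In iii), however, $Z$ may depend on $s$, and its codimension may grow without bound as $s\to0$.

**Proposition 3.1.** *The point $x_0$ is an essentially calm solution in each of the following cases.*

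(i) *$x_0$ is a local solution and $\dim Y_3<\infty$.*

(ii) *$x_0$ is a local solution with neighbourhood $V$, and $X\cap V$ is compact in some topology for which all functions $\langle f(\cdot),\lambda\rangle$ with $\lambda\in K^*$ are upper semicontinuous.*

(iii) *$x_0$ is a sequentially stable solution, and $Y_3$ is a Banach space containing no isomorphic copy of $\ell^1$.*

**Proof.** In case (i) take $Z=\{0\}$.

In case (ii) fix $s>0$ and put

$$X_s=\{x\in X\cap V\mid f_1(x)-f_1(x_0)-se\in\operatorname{cl}K_1,\ f_2(x)\in K_2\}.$$

By the bipolar theorem, $X_s$ is an intersection of upper level sets of upper semicontinuous functions. Hence it is compact.

Since $se+\operatorname{cl}K_1\subseteq\operatorname{int}K_1$, each $x\in X_s$ satisfies $f_3(x)\notin K_3$. So the open sets $\{x\mid\langle f_3(x),\mu\rangle<0\}$ with $\mu\in K_3^*$ cover $X_s$. Choose a finite subcover, and let $Z$ be the common kernel of the corresponding functionals. If $v\in Z$ and $f_3(x)-v\in K_3$, then all these functionals are non-negative at $f_3(x)$, so $x\notin X_s$. Thus $Z\cap\Delta(V,se)=\emptyset$.

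In case (iii) suppose that, for some $s>0$, relation (3.2) fails for every $Z$. Each weak neighbourhood of $0$ contains a closed subspace of finite codimension. Hence $0$ lies in the weak closure of the bounded set $\{v\in\Delta(V,se)\mid\|v\|\le s\}$. Proposition 2.2(i) now contradicts sequential stability. ∎

We turn to the variations. For a tuple $(d^1,\dots,d^l)$ in $Y$ we write $A(t)=t_1d^1+\dots+t_ld^l$.

A non-empty set $M\subseteq Y$ is called *uniformly $K$-derived* for $f$ at $x_0$ if, for each $\varepsilon>0$ and each neighbourhood $V$ of $x_0$, there is a $\tau\in(0,1]$ with the following property. For every finite tuple $(d^1,\dots,d^l)$ of points of $M$ there are maps $\omega:T^l\to X\cap V$ and $\sigma:T^l\to Y$ such that:

(U$_1$) $f(\omega(t))-f(x_0)-\tau\big(A(t)+\sigma(t)\big)\in K$ for all $t\in T^l$.

(U$_2$) $\|\sigma(t)\|\le\varepsilon$ for all $t\in T^l$.

(U$_3$) $\sigma_3$ is continuous for the weak topology of $Y_3$.

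Uniformity means only that $\tau$ does not depend on the tuple. The maps belonging to different tuples need not be related.

**Remark 3.1.** Let $Y=R^m$. In [3], a tuple $(d^1,\dots,d^l)$ is a *$K$-gradient* if there are maps $\omega_0$ into $X$ and $\rho$ into $Y$, defined for all small $t\in R^l_+$, such that:

(a) $f(\omega_0(t))-f(x_0)-A(t)-\|t\|\rho(t)\in K$;

(b) $\omega_0(0)=x_0$, and $\omega_0$ is continuous at $0$;

(c) for $i=1,2$ there is a $w_i\in K_i$ such that, for each $\eta>0$, one has $\rho_i(t)+\eta w_i\in K_i$ for all small $t$;

(d) $\rho_3$ is continuous, and $\rho_3(0)=0$.

In that case $\{0,d^1,\dots,d^l\}$ is uniformly $K$-derived. Indeed, choose first $\eta$ and then $\tau$ small, and put

$$\omega(t)=\omega_0(\tau t),\qquad\sigma(t)=\|t\|\big(-\eta w_1,-\eta w_2,\rho_3(\tau t)\big).$$

Then (U$_1$)–(U$_3$) hold for the given tuple. Any other tuple from the set is reduced to it by adding up the coefficients of equal entries and discarding those of $0$.

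## 4. The multiplier rule

We keep the notation of Section 3. For a convex set $B\subseteq Y$ with $0\in B$ put

$$C=\operatorname{cl}(B+y^0-K).$$

The polar cone of this set is

$$C^-=\{\lambda\in K^*\cap B^-\mid\langle y^0,\lambda\rangle=0\}. \tag{4.1}$$

The inclusion from right to left is clear. For the other one, note that $C$ contains $B$, $-K$ and $y^0$, and that $y^0\in K$.

**Theorem 4.1.** *Let $x_0$ be an essentially calm solution to* (WMOP). *Let $B\subseteq Y$ be a convex set with $0\in B$ such that $C$ has finite codimension $c$, and put $p=\dim C^-$. Let $D\subseteq Y$ be any non-empty set, and put*

$$n=\min\{c+\gamma(D),\ p+\kappa(D,C)\}\le\infty.$$

*Suppose that $B\cup E$ is uniformly $K$-derived for $f$ at $x_0$ for every finite set $E\subseteq D$ with $|E|\le n$. Then there is a non-zero $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in K_1^*\times K_2^*\times K_3^*$ such that*

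$$\langle d,\lambda\rangle\le0\quad\text{for all }d\in B\cup D \tag{4.2}$$

*and*

$$\langle f_2(x_0),\lambda_2\rangle=\langle f_3(x_0),\lambda_3\rangle=0. \tag{4.3}$$

**Proof.** We first show that every uniformly $K$-derived set $M$ with $0\in M$ satisfies

$$0\notin\operatorname{int}\operatorname{cl}G,\qquad\text{where }G=\operatorname{conv}M+y^0-K. \tag{4.4}$$

Assume instead that $\operatorname{cl}G$ contains the closed ball of radius $\delta>0$ about $0$. Let $V$ and $e$ be as in the definition of essential calmness. Choose $\beta>0$ and $z_2\in\operatorname{int}K_2$ such that

$$z=(2\beta e,z_2,0)$$

has norm at most $\delta$. Then choose $\varepsilon>0$ with $4\varepsilon\le\min\{\delta,\beta\}$, so small that the closed balls of radius $4\varepsilon$ about $\beta e$ and $z_2$ lie in $K_1$ and $K_2$, respectively.

Let $\tau$ be the number that the uniformly $K$-derived set $M$ assigns to $\varepsilon$ and $V$. Put $s=\tau\beta$, and let $Z$ satisfy (3.2). The order of these choices matters: the tuple used below depends on $Z$, and hence on $\tau$.

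Let $\pi:Y_3\to Y_3/Z$ be the quotient map, and let $U$ be the closed ball of radius $2\varepsilon$ about $0$ in $Y_3/Z$. This ball is compact. Each $u\in U$ equals $\pi(w)$ for some $w\in Y_3$ with $\|w\|<3\varepsilon$, and $z+(0,0,w)$ lies in $\operatorname{cl}G$. So there is a point $y\in G$ with

$$\|y-z\|<3\varepsilon\qquad\text{and}\qquad\|\pi(y_3)-u\|<\varepsilon .$$

By compactness we find $y^1,\dots,y^k\in G$ with $\|y^j-z\|<3\varepsilon$ such that the open balls of radius $\varepsilon$ about the points $\pi(y^j_3)$ cover $U$. Let $\alpha_1,\dots,\alpha_k$ be a continuous partition of unity on $U$ subordinate to this cover. The map $y(u)=\sum_{j=1}^k\alpha_j(u)y^j$ then satisfies

$$\|y(u)-z\|<3\varepsilon,\qquad\|\pi(y_3(u))-u\|<\varepsilon\qquad\text{for all }u\in U. \tag{4.5}$$

Only finitely many points $d^1,\dots,d^l$ of $M$ are needed to represent $y^1,\dots,y^k$. Hence there are $t^j\in T^l$ with $A(t^j)+y^0-y^j\in K$. For $t(u)=\sum_j\alpha_j(u)t^j$ we get

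$$A(t(u))+y^0-y(u)\in K\qquad\text{for all }u\in U. \tag{4.6}$$

Let $\omega$ and $\sigma$ satisfy (U$_1$)–(U$_3$) for this tuple, and put $g(u)=y(u)+\sigma(t(u))$. The map

$$u\longmapsto u-\pi(g_3(u))$$

is continuous, by (U$_3$) and because $Y_3/Z$ has finite dimension. By (4.5) and (U$_2$) it maps $U$ into itself. Brouwer's theorem gives a fixed point $\bar u$. For $\bar g=g(\bar u)$ we then have

$$\bar g_3\in Z\qquad\text{and}\qquad\|\bar g-z\|\le4\varepsilon. \tag{4.7}$$

Put $x=\omega(t(\bar u))\in X\cap V$. Add (U$_1$) at $t(\bar u)$, relation (4.6) at $\bar u$ multiplied by $\tau$, and the relation $(1-\tau)y^0\in K$. The result is

$$f(x)-f(x_0)+y^0-\tau\bar g\in K.$$

By (4.7) and the choice of $\varepsilon$ we have $\bar g_1-\beta e\in K_1$ and $\bar g_2\in K_2$. The three components of the last relation therefore yield

$$f_1(x)-f_1(x_0)-se\in K_1,\qquad f_2(x)\in K_2,\qquad f_3(x)-\tau\bar g_3\in K_3 .$$

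So $v=\tau\bar g_3$ belongs to $\Delta(V,se)$. But $v\in Z$ and $\|v\|\le4\varepsilon\tau\le s$, which contradicts (3.2). This proves (4.4).

Now suppose that $C^-\cap D^-=\{0\}$. Proposition 2.1 gives a finite set $E\subseteq D$ with $|E|\le n$ and $C^-\cap E^-=\{0\}$. The set $M=B\cup E$ is uniformly $K$-derived. For this $M$ the convex set $\operatorname{cl}G$ contains $C$ and $E$, so its polar cone is $\{0\}$. By (2.2) it has $0$ as an interior point, contrary to (4.4).

Thus $C^-\cap D^-$ contains some $\lambda\ne0$. By (4.1), this $\lambda$ lies in $K^*$ and satisfies (4.2). The two numbers in (4.3) are non-negative and their sum is $\langle y^0,\lambda\rangle=0$, so both vanish. ∎

**Remark 4.1.** Relation (4.4) was proved without any assumption on codimension. It gives an approximate rule for every uniformly $K$-derived set $M\ni0$ at an essentially calm solution. For each $\eta>0$ there is a $\lambda\in K^*$ with

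$$\|\lambda\|=1,\qquad\sup_{d\in M}\langle d,\lambda\rangle\le\eta,\qquad0\le\langle y^0,\lambda\rangle\le\eta .$$

To see this, separate $\operatorname{cl}G$ from a point outside it of norm less than $\eta$.

**Corollary 4.2.** *Let $Y=R^m$, let $x_0$ be a local solution to* (WMOP), *and put $c=\dim Y_3-\dim K_3$ and $C=\operatorname{cl}(y^0-K)$. Let $D\subseteq R^m$ be a non-empty set satisfying one of the following conditions:*

(i) *$D$ is a union of $k$ convex sets, and all its $(c+k)$-tuples are $K$-gradients.*

(ii) *All $(m+1)$-tuples of $D$ are $K$-gradients, and $\kappa(D,C)\le1$. The latter holds if $c\le1$, and in cases* (a)–(c) *of Remark 2.1.*

(iii) *All $(m+c)$-tuples of $D$ are $K$-gradients.*

*Then some non-zero $\lambda\in K^*$ is non-positive on $D$ and satisfies* (4.3).

**Proof.** Take $B=\{0\}$. Then $C$ has codimension $c$, and $p\le m$. Proposition 3.1(i) and Remarks 2.1 and 3.1 supply the assumptions of Theorem 4.1. Sets with fewer points than the stated length are covered by repeating entries. ∎

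Breckner's theorem is contained both in (i), with $k=1$, and in (ii).

The next corollary shows how the assumptions are checked when there are infinitely many constraints. It has the conclusion of the theorem of Zowe and Kurcyusz [16], with weak semicontinuity in place of continuous differentiability. In such a linear setting, results of this type can also be reached through the Kakutani–Fan fixed point theorem.

**Corollary 4.3.** *Let $\mathcal X$ be a dual Banach space with its norm topology, let $X$ be convex and weak\* closed, and let $x_0$ be a local solution to* (WMOP). *Assume that:*

(i) *for each $\lambda\in K^*$, the function $\langle f(\cdot),\lambda\rangle$ is weak\* upper semicontinuous on bounded subsets of $X$;*

(ii) *$f_3$ is norm-to-weak continuous, and $f$ has a Fréchet derivative $f'(x_0)$ at $x_0$ relative to $X$;*

(iii) *for $B=\{f'(x_0)u\mid u\in X-x_0,\ \|u\|\le1\}$, the projection of $B+y^0-K$ to $Y_2\times Y_3$ is dense in a neighbourhood of $0$.*

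*Then there is a $\lambda\in K^*$ with $\lambda_1\ne0$ that satisfies* (4.3) *and $\langle f'(x_0)(x-x_0),\lambda\rangle\le0$ for all $x\in X$.*

**Proof.** Proposition 3.1(ii), applied with a small closed ball $V$, shows that $x_0$ is essentially calm.

Given points $d^j=f'(x_0)u^j$ of $B$, put $\omega(t)=x_0+\tau\sum_jt_ju^j$ and $\sigma(t)=\tau^{-1}(f(\omega(t))-f(x_0))-A(t)$. By (ii), conditions (U$_1$)–(U$_3$) hold for all small $\tau$, independently of the tuple. So $B$ is uniformly $K$-derived.

Since $B$ is bounded and $K_1$ contains arbitrarily large balls, some ball of $Y_1$ lies in $d_1-K_1$ for all $d\in B$. Together with (iii), this shows that $C$ has interior points. Now apply Theorem 4.1 with $D=\{0\}$. If $\lambda_1$ were zero, then (iii) would force $\lambda_2$ and $\lambda_3$ to vanish as well. ∎

## 5. Sharpness of the multiplier rule

In all examples of this section, $X$ is a subset of $Y$ with the indiscrete topology, $f$ is the inclusion, and $x_0=y^0$. The solutions are therefore global.

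We begin with the number $n$. The assumption $K_1\ne Y_1$ below excludes only problems without solutions.

**Theorem 5.1.** *Let spaces and cones as in Section 3 be given, with $K_1\ne Y_1$. Let $y^0\in\{0\}\times K_2\times K_3$. Let $B\ni0$ be a convex set such that $C$ has finite codimension $c$ and $p=\dim C^-\ge1$. Let $\gamma\ge1$ and $\kappa$ be integers with $\min\{1,c\}\le\kappa\le c$, and put $n=\min\{c+\gamma,p+\kappa\}$.*

*Then there are a problem* (WMOP) *with these data, an essentially calm solution $x_0$, and a set $D$ with $\gamma(D)\le\gamma$ and $\kappa(D,C)\le\kappa$, such that:*

(i) *$B\cup E$ is uniformly $K$-derived for all $E\subseteq D$ with $|E|<n$;*

(ii) *the conclusion of Theorem 4.1 is false.*

*If $Y=R^m$, then all tuples of $D$ of length less than $n$ are also $K$-gradients in the sense of* [3].

**Proof.** Put $P=C^-$ and $L=\operatorname{span}C$. Write $Y=L\oplus W$, and fix $z\in\operatorname{ri}C$. The number $g=n-c$ satisfies $1\le g\le\gamma$. Put $h=0$ if $p=c$, and $h=\max\{1,g-\kappa\}$ if $p>c$. With $r=g-h$ we have

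$$h\le p-c\qquad\text{and}\qquad0\le r\le\kappa\le c.$$

Choose $\mu^1,\dots,\mu^h\in P$ whose restrictions to $L$ are linearly independent. By (2.1) they can be scaled so that $\langle z,\mu^j\rangle=-1$. After adding elements of $L^\perp$, we may assume that they vanish on $W$. Let $P_0\subseteq P$ be the finite-dimensional convex cone generated by $L^\perp$ and the $\mu^j$.

We construct $D$ so that

$$P\cap D^-=\{0\},\qquad P_0\cap E^-\ne\{0\}\quad\text{for all }E\subseteq D\text{ with }|E|<n. \tag{5.1}$$

Suppose first that $r=0<c$. Then $g=h=1$ and $n=c+1$, and we take $D=Y$. Any $c$ points are annihilated by a non-zero element of the $(c+1)$-dimensional space $L^\perp+R\mu^1$. This element or its negative lies in $P_0$. So (5.1) holds, and the bounds on the invariants follow from the convexity of $D$.

In all other cases $W$ is a direct sum of $r$ non-zero subspaces $W_1,\dots,W_r$. If $h\ge1$, choose $a^1,\dots,a^{h-1}\in L$ with $\langle a^i,\mu^j\rangle=\delta_{ij}$, and put $a^h=-z-a^1-\dots-a^{h-1}$. Then also $\langle a^h,\mu^j\rangle=\delta_{hj}$. Let

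$$D=\{a^1,\dots,a^h\}\cup W_1\cup\dots\cup W_r .$$

Since the $a^i$ lie in $L$, Remark 2.1 gives $\gamma(D)\le g$ and $\kappa(D,C)\le r$.

Let $\lambda\in P\cap D^-$. If $h=0$, then $P=L^\perp$. If $h\ge1$, then $\sum_ia^i=-z$ forces $\langle z,\lambda\rangle=0$, and (2.1) applies. In both cases $\lambda$ vanishes on $L$. It also vanishes on each $W_i$, so $\lambda=0$.

Now let $E\subseteq D$ satisfy $P_0\cap E^-=\{0\}$. Then $E$ contains each $a^i$, since otherwise $\mu^i\in E^-$. It also contains more than $\dim W_i$ non-zero points of each $W_i$. Otherwise some non-zero functional on $W_i$ would be non-positive on $E\cap W_i$, and its extension by zero on $L$ and on the other $W_j$ would lie in $L^\perp\cap E^-$. Hence $|E|\ge h+c+r=n$, and (5.1) is proved. Its first part gives (ii).

Define

$$X=\{y^0\}\cup\{y\in Y\mid\langle y,\lambda\rangle<0\text{ for some }\lambda\in P_0\}.$$

Let $Z$ be the common kernel of the components $\lambda_3$ of all $\lambda\in P_0$. It is closed and has finite codimension. Suppose that $x\in X$ satisfies (3.1) with some $e\in\operatorname{int}K_1$ and $v\in Z$. Then $\langle x,\lambda\rangle\ge0$ for all $\lambda\in P_0$, so $x=y^0$. This gives $-e\in K_1$, which is impossible since $K_1\ne Y_1$. Thus $x_0=y^0$ is essentially calm.

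Finally, let $E\subseteq D$ with $|E|<n$. Choose a non-zero $\lambda\in P_0\cap E^-$ and a unit vector $b$ with $\langle b,\lambda\rangle<0$. For each tuple of $B\cup E$, relation (4.1) shows that $\omega(t)=y^0+A(t)+\varepsilon b$ takes its values in $X$. This proves (i), with $\tau=1$ and $\sigma\equiv\varepsilon b$. The last assertion follows with $\omega_0(t)=y^0+A(t)+\|t\|^2b$. ∎

**Example 5.1.** Let $Y=R\times R\times R^2$, $K=R_+\times R_+\times\{0\}$, $y^0=0$ and $B=\{0\}$. Then $m=p=4$ and $c=2$. For $\gamma=4$ and $\kappa=2$ we get $n=6$. Theorem 5.1 provides a set all of whose $(m+1)$-tuples are $K$-gradients but which admits no multiplier. So convexity cannot simply be deleted from Theorem 4.1 of [3].

The remaining examples have a common form. Let $Y_1=Y_2=R$, $K=R_+\times R_+\times\{0\}$ and $x_0=0$. For a function $\varphi:Y_3\to R_+$ with $\varphi(0)=0$ put

$$X=\{y\in Y\mid y_1\le\varphi(y_3)\}.$$

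Then

$$\Delta(X,s)=\{v\in Y_3\mid\varphi(v)\ge s\}\quad\text{for all }s>0. \tag{5.2}$$

In particular, $x_0$ is a solution.

**Theorem 5.2.** *Let $Y_3$ be a Banach space, and consider Theorem 4.1 for all problems whose third constraint takes values in $Y_3$.*

(i) *It remains true with "local solution" in place of "essentially calm solution" if and only if $\dim Y_3<\infty$.*

(ii) *It remains true with "sequentially stable solution" in place of "essentially calm solution" if and only if $Y_3$ contains no isomorphic copy of $\ell^1$.*

**Proof.** Both conditions are sufficient by Proposition 3.1.

For necessity, let $Q$ be a non-compact bounded linear operator from $Y_3$ to a Banach space. In (i) we take the identity, and in (ii) the operator of Proposition 2.2(ii). Put $\varphi(v)=\|Qv\|^{1/2}$. In case (ii), relation (5.2) shows that $x_0$ is sequentially stable.

The image of the unit ball under $Q$ is bounded but not totally bounded. Hence there is a $\theta>0$ such that, for every finite-dimensional subspace $F$ of the range space, some $b\in Y_3$ satisfies

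$$\|b\|\le1\qquad\text{and}\qquad\operatorname{dist}(Qb,F)\ge\theta .$$

Let $B$ be the closed unit ball of $Y$. Given $\varepsilon>0$, put $\tau=\min\{1,\theta\varepsilon\}$. For a tuple $(d^1,\dots,d^l)$ of $B$, choose $b$ for the span $F$ of the vectors $Qd^j_3$, and put

$$\sigma(t)=(0,0,\varepsilon b),\qquad\omega(t)=\tau\big(A(t)+\sigma(t)\big). \tag{5.3}$$

For $t\in T^l$ we have

$$\varphi(\omega_3(t))\ge(\tau\varepsilon\theta)^{1/2}\ge\tau\ge\omega_1(t),$$

so $\omega(t)\in X$. Thus $B$ is uniformly $K$-derived, and $C$ has codimension $0$. With $D=\{0\}$, all the remaining assumptions of Theorem 4.1 hold. But no non-zero functional is non-positive on $B$. ∎

**Example 5.2.** Neither finite codimension nor uniformity can be omitted from Theorem 4.1. Let $Y_3=\ell^2$, and for $v=(\xi_j)\in\ell^2$ put

$$\varphi(v)=\sum_{j\ge1}2^{-j}\min\{1,|\xi_j|^{1/2}\}.$$

If $2^{-k}<s$, then the subspace $\xi_1=\dots=\xi_k=0$ misses $\Delta(X,s)$. So $x_0$ is essentially calm.

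Let $M\subseteq Y$ be finite and non-empty, and let $k>|M|$. Choose a unit vector $b\in\ell^2$ that is supported in the first $k$ coordinates and orthogonal to $d_3$ for all $d\in M$. For any tuple of $M$ define $\sigma$ and $\omega$ by (5.3). The inner product of $\omega_3(t)$ with $b$ is $\tau\varepsilon$, so one of the first $k$ coordinates of $\omega_3(t)$ has modulus at least $\tau\varepsilon/k$. For small $\tau$, depending only on $M$ and $\varepsilon$, we get

$$\varphi(\omega_3(t))\ge2^{-k}(\tau\varepsilon/k)^{1/2}\ge\tau\max_{d\in M}|d_1|\ge\omega_1(t).$$

Hence every non-empty finite subset of $Y$ is uniformly $K$-derived.

For $B=\{0\}$ and $D=Y$, the only assumption that fails is the finite codimension of $C$. If $B$ is the unit ball and $D=\{0\}$, the only failure is that $\tau$ depends on the tuple. In neither case is there a multiplier.
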